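# When Do Additive Quaternion Errors Fail? A Majority Law for Attitude Synchronization Under Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kinematic attitude synchronization by additive quaternion errors, that is, by differences of vector parts, is studied under fixed directed topologies. This protocol is associated with an *asynchronous pitfall*, in which the vector parts agree in the limit but the scalar parts do not. We ask when the pitfall actually occurs. Let $p$ be the normalized left null vector of the Laplacian of a quasi-strongly connected digraph. The initial states leading to the pitfall form a null set if all $p_i<1/2$, and contain an open set if some $p_i>1/2$. At the threshold no asynchronous equilibrium is stable, and the set is proved to be null for a class of weights that includes unit and normalized weights. Under strongly connected topologies, every solution converges to a single equilibrium. Hence, with unit or normalized weights, the additive protocol synchronizes almost globally on $(\mathbb S^3)^N$ over every strongly connected digraph, with no rule for the initial signs. We also locate the limit attitude, and characterize the digraphs on which nonnegative initial scalar parts guarantee synchronization for all weights.

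## I. Introduction

Unit quaternions describe attitudes without singularities, and they offer two ways to compare neighboring rigid bodies. One can multiply one quaternion by the inverse of the other, or subtract their vector parts. Zhang, Meng and Zhang [1] proved that the multiplicative protocol synchronizes globally if and only if the topology is quasi-strongly connected, provided that the initial quaternions are chosen in a prescribed half of $\mathbb S^3$. Their reason for rejecting additive errors is the asynchronous pitfall: a vector part determines the scalar part only up to sign.

Asynchronous equilibria exist in every network, but this does not say whether they attract. The closest results that we know exclude the issue by assumption. Thunberg et al. [2], [3] study differences of local attitude coordinates, with the quaternion vector part among the choices in [3]. They obtain consensus under uniformly strongly connected switching topologies, for rotation angles below $\pi$; see also the survey [4]. All scalar parts are then positive from the start.

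For arbitrary initial signs, the multiplicative protocol is the usual consensus flow on $\mathbb S^3$, which converges almost globally on connected undirected graphs [5]. Directed graphs are harder. Sidorenko and Thunberg [6] recently showed that the discrete-time version on $\mathbb S^1$ and $\mathbb S^2$ can have attracting rotating motions under strong connectivity.

This paper therefore asks: *which networks fall into the asynchronous pitfall with positive probability?* The contributions, all for fixed topologies at the kinematic level, are as follows.

1) Under strong connectivity, every solution of the additive protocol converges to one equilibrium (Theorem 1).

2) Under quasi-strong connectivity, the pitfall has positive probability if one body holds more than half of the influence $p$, and probability zero if every body holds less than half (Theorem 2). In the first case, the dominant body typically ends at the *inverse* of the rotation agreed on by the others.

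3) For unit or normalized weights, the threshold case is also settled. The pitfall then has positive probability exactly when the digraph has a single root, and synchronization is almost global on every strongly connected digraph (Corollary 1). For general weights exactly at the threshold, we prove instability but do not determine the probability.

Two complementary results locate the limit attitude (Theorem 3) and treat the sign initialization of [1] (Theorem 4).

Several ingredients have precedents. For rotations about one axis, the protocol is a scalar nonlinear consensus flow of the kind studied in [7]. That at most one element can rest stably on a decreasing branch is familiar from chains of bistable springs [8]. Our first energy function is the standard weighted sum of storage functions [9], and the second is modeled on the convex entropies of Markov chains. The linearization behind Theorem 3 is consensus with rotated gains, as in [10].

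Sections II and III give the preliminaries and the problem. Section IV treats the roots, and Section V the whole network. Examples and conclusions are in Sections VI and VII.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $v^\times w=v\times w$, $\mathbf 1$ is the all-ones vector, and $\iota=\sqrt{-1}$. "Null" and "almost every" refer to volume on $(\mathbb S^3)^N$. The spaces $L^1$ and $L^2$ are taken on a time interval $[t_0,\infty)$.

## II. Preliminaries

### A. Graph theory

Consider a digraph $\mathscr G$ on $N\ge2$ nodes. The weight $a_{ij}$ is positive if $i$ receives information from $j\ne i$, and is zero otherwise. Put $d_i=\sum_ja_{ij}$ and $\mathscr L=\operatorname{diag}(d_i)-[a_{ij}]$. The weights are *unit* if all nonzero $a_{ij}$ equal one, and *normalized* if all nonzero $d_i$ equal one.

A *root* is a node with directed paths to all other nodes, and $\mathscr G$ is *quasi-strongly connected* if it has a root. In that case the following facts are standard [11]. The roots induce a strongly connected subgraph and receive no information from other nodes, so

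$$\mathscr L=\begin{bmatrix}\mathscr L^{\rm r}&0\\ *&M\end{bmatrix}.$$

There is a positive diagonal matrix $D$ with $DM+M^{\rm T}D$ positive definite. Zero is a simple eigenvalue of $\mathscr L$, and the other eigenvalues have positive real parts.

There is a unique $p$ with $p^{\rm T}\mathscr L=0$ and $\sum_ip_i=1$. It is positive on the roots and zero elsewhere. We call $p_i$ the *influence* of body $i$. For all numbers $h_1,\dots,h_N$,

$$\sum_{i,j}p_ia_{ij}(h_j-h_i)=0.\tag{1}$$

### B. Attitude kinematics

Body $i$ has quaternion $[\varepsilon_i,q_i^{\rm T}]^{\rm T}\in\mathbb S^3$ and body angular velocity $\omega_i$. Write $\rho_i=\|q_i\|=\sqrt{1-\varepsilon_i^2}$. After rescaling time to remove the usual factor $1/2$,

$$\dot\varepsilon_i=-q_i^{\rm T}\omega_i,\qquad \dot q_i=(\varepsilon_iI+q_i^\times)\omega_i.\tag{2}$$

Conversely,

$$\omega_i=\varepsilon_i\dot q_i-\dot\varepsilon_iq_i-q_i^\times\dot q_i.\tag{3}$$

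The quaternions $[\varepsilon,r^{\rm T}]^{\rm T}$ and $[-\varepsilon,r^{\rm T}]^{\rm T}$ represent mutually inverse rotations, which are distinct when $0<\|r\|<1$.

### C. Stability tools

**Lemma 1.** *Consider a smooth vector field on a compact manifold.*

1) *The initial states whose solutions converge to some equilibrium having an eigenvalue with positive real part form a null set.*

2) [13] *Suppose that the equilibria near $x_*$ form an $m$-dimensional manifold, and that all but $m$ eigenvalues at $x_*$ have negative real parts. Then $x_*$ is Lyapunov stable, and every solution starting near $x_*$ converges to a nearby equilibrium.*

3) (Reduction theorem [14, Ch. 5]) *Suppose that an equilibrium $x_*$ has $n_0\ge1$ eigenvalues on the imaginary axis, and that the others have negative real parts. Then there are a $C^4$ submersion $y$ from a neighborhood of $x_*$ to $\mathbb R^{n_0}$ and a $C^4$ vector field $g$ such that $\dot y=g(y)$ along solutions. The eigenvalues of $Dg(y(x_*))$ are those $n_0$ eigenvalues.*

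Part 1) follows from the center-stable manifold theorem [12] by covering the equilibria in question with countably many neighborhoods.

**Lemma 2** (Inertia theorem [15]). *Suppose that a quadratic form $H$ has a negative definite derivative along $\dot z=Az$. Then $A$ has no eigenvalue on the imaginary axis, and the number of its eigenvalues with positive real part is the negative index of $H$.*

## III. Problem formulation

Replacing the multiplicative error in the protocol of [1] by the additive one gives

$$\omega_i=-\sum_ja_{ij}(q_i-q_j).\tag{4}$$

This is also the quaternion case of the absolute-rotation law of [3]. The state $x$ of (2), (4) ranges over all of $(\mathbb S^3)^N$. A solution *synchronizes* if

$$q_i-q_j\to0\quad\text{and}\quad\varepsilon_i-\varepsilon_j\to0\qquad\text{for all }i,j.\tag{5}$$

The *pitfall set* $\mathcal P$ consists of the initial states for which the first requirement in (5) holds and the second fails. Our objective is to decide when $\mathcal P$ is null.

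Let $\mathscr G$ be quasi-strongly connected. The equilibria are the states $x(s,r)$ given by

$$q_i=r,\qquad \varepsilon_i=s_i\varepsilon,\qquad \varepsilon=\sqrt{1-\rho^2},\qquad \rho=\|r\|\le1,$$

where $s\in\{\pm1\}^N$. Such an equilibrium is *asynchronous* if $\rho<1$ and $s\ne\pm\mathbf 1$, and *synchronized* otherwise.

Put $S=\operatorname{diag}(s_i)$. For $\rho<1$, the vector parts are local coordinates, and the Jacobian is $-(\varepsilon S\mathscr L\otimes I+\mathscr L\otimes r^\times)$. Its spectrum is the union of the spectra of

$$-(\varepsilon S+\iota\eta I)\mathscr L,\qquad \eta\in\{0,\rho,-\rho\}.\tag{6}$$

By continuity, this description of the spectrum remains valid at $\rho=1$.

## IV. Convergence of root-related rigid bodies

The roots form an autonomous subsystem. Except in Lemma 3, this section therefore assumes that $\mathscr G$ is strongly connected. Fix a body $l$, and write $e_i=q_i-q_l$ and $e=(e_1,\dots,e_N)$. All state derivatives are $O(\|e\|)$.

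### A. Evolution of the scalar parts

**Lemma 3.** *On any digraph, $\varepsilon_i(0)\ge0$ implies $\varepsilon_i(t)\ge0$ for all $t\ge0$, whatever the other bodies do.*

*Proof.* We have $\dot\varepsilon_i=\sum_ja_{ij}(\rho_i^2-q_i^{\rm T}q_j)\ge d_i(\rho_i^2-1)=-d_i\varepsilon_i^2$. Compare with the zero solution. □

For $0<c<1$, define

$$V=\sum_ip_i\varepsilon_i,\qquad W_c=\sum_ip_iF_c(\varepsilon_i),\qquad F_c(v)=\int_0^v\Big(1-\frac{c}{\sqrt{1-w^2}}\Big)_+\,dw.$$

The function $F_c$ is odd and $C^1$ on $[-1,1]$. Moreover, $F_c(\varepsilon_i)=\operatorname{sgn}(\varepsilon_i)F_c(1)$ whenever $\rho_i\le c$.

**Lemma 4.** *Along every solution:*

1) *$V$ is nondecreasing, $e\in L^2$, and $e\to0$.*

2) *$W_c$ is nondecreasing. If $\dot W_c=0$ at a time when some $\rho_i>c$, then the solution is constant.*

3) *All $\rho_i$ converge to a common limit $\rho_\infty$.*

*Proof.* *1)* By (1),

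$$\dot V=\sum_{i,j}p_ia_{ij}q_i^{\rm T}(q_i-q_j)=\frac12\sum_{i,j}p_ia_{ij}\|q_i-q_j\|^2.$$

Since $V$ is bounded and $\mathscr G$ is connected, $e\in L^2$. Since $\dot e$ is bounded, $e\to0$.

*2)* The function $\Phi(q)=\frac12(\|q\|-c)_+^2$ is convex, and $\nabla\Phi(q_i)=F_c'(\varepsilon_i)q_i$. Using (1) with $h_i=\Phi(q_i)$ gives

$$\dot W_c=\sum_{i,j}p_ia_{ij}\big[\Phi(q_j)-\Phi(q_i)-\nabla\Phi(q_i)^{\rm T}(q_j-q_i)\big]\ge0.$$

If $\rho_i>c$, the Hessian of $\Phi$ at $q_i$ is positive definite, so the bracket vanishes only for $q_j=q_i$. Thus $\dot W_c=0$ forces $q_j=q_i$ for every neighbor $j$ of $i$. By strong connectivity, all vector parts coincide, and the state is an equilibrium.

*3)* Suppose that $\liminf\rho_l<c<\limsup\rho_l$. Since $e\to0$, there are arbitrarily late times at which all $\rho_i<c$. At these times, $W_c$ belongs to the finite set of numbers $F_c(1)\sum_i\pm p_i$. Being monotone, $W_c$ is eventually constant. But $\rho_l>c$ at arbitrarily late times, so the solution is constant by 2). This is a contradiction. □

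### B. Evolution of the vector parts

Call a matrix-valued function of time *slow* if it is bounded and $C^1$ with derivative in $L^2$. Products of slow functions are slow. By Lemma 4, so is any function of the state that is $C^1$ near the closure of the trajectory.

**Lemma 5.** *Suppose that $\rho_\infty>0$, and put $u=q_l/\rho_l$ for large $t$. For every slow $b$, the integrals $\int^\infty b\,\dot e_i\,dt$ and $\int^\infty b\,\dot u\,dt$ converge.*

*Proof.* For the first integral, integrate by parts and use $e\to0$ and $\dot b,e\in L^2$.

For the second, let $\Pi=I-uu^{\rm T}$. Apply $\Pi$ to the identity $\sum_ip_i\omega_i=0$ and insert (3). Since $\Pi q_i=\Pi e_i$ and $\Pi q_l^\times=q_l^\times$,

$$\sum_ip_i(\varepsilon_i\Pi-q_l^\times)\dot q_i=O(\|e\|^2).$$

Substituting $\dot q_i=\dot\rho_lu+\rho_l\dot u+\dot e_i$ yields

$$\rho_l(VI-q_l^\times)\dot u=-\sum_ip_i(\varepsilon_i\Pi-q_l^\times)\dot e_i+O(\|e\|^2).$$

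On $u^\perp$, the inverse of $VI-q_l^\times$ is $(VI+q_l^\times)/(V^2+\rho_l^2)$. Hence $\dot u=\sum_iR_i\dot e_i+O(\|e\|^2)$ with slow $R_i$, and the first assertion applies. □

**Theorem 1.** *If $\mathscr G$ is strongly connected, then every solution of (2), (4) converges to an equilibrium.*

*Proof.* If $\rho_\infty=0$, then $q_l\to0$. Otherwise, Lemma 5 with $b=I$ shows that $u$, and hence $q_l$, converges. In both cases all $q_i$ tend to the same vector. Each $|\varepsilon_i|$ therefore converges, and so does $\varepsilon_i$, by continuity. □

### C. A body with exactly half of the influence

The next case occurs already for unit weights. Linearization does not decide it, because there may be no eigenvalue with positive real part.

**Lemma 6.** *Suppose that $a_{ik}=d_k=:a$ for all $i\ne k$. Let $s_k=-1$ and $s_i=1$ for $i\neq k$. Then the initial states whose solutions converge to some $x(s,r)$ with $\|r\|<1$ form a null set.*

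*Proof.* From $p_kd_k=\sum_{i\ne k}p_ia_{ik}$ we get $p_k=1/2$. Choose $l\ne k$.

**Step 1): Spectrum.** The space $U=\operatorname{span}\{\mathbf 1,s\}$ consists of the vectors that are constant off $k$. It is invariant under $S$ and $\mathscr L$, since $\mathscr Ls=2as$. On $\mathbb R^N/U$, the matrix $S$ acts as the identity, and the eigenvalues $\mu$ of $\mathscr L$ have positive real parts. By (6), the eigenvalues at $x(s,r)$ are

$$0\ \text{(four times)},\qquad \pm2a\rho\iota,\qquad -\varepsilon\mu,\qquad -(\varepsilon\pm\iota\rho)\mu.\tag{7}$$

Let $\beta=\max|\arg\mu|<\pi/2$, with $\beta=0$ if $N=2$. Limits with $\varepsilon<\sin\beta$ are covered by Lemma 1, part 1). Two types of limit remain:

- type I, with $\varepsilon>\sin\beta$;
- type II, with $\varepsilon=\sin\beta>0$.

Fix an equilibrium $x_*$ of either type, and take $y,g,n_0$ from Lemma 1, part 3). Note that $n_0\ge6$. Let $O$ be a small neighborhood of $x_*$ with compact closure in the domain of $y$. Let $\mathcal A$ be the set of states whose forward orbits stay in $O$ and converge to an equilibrium in $O$ of the same type. Countably many such neighborhoods cover the equilibria of each type, and the flow $\varphi_t$ preserves null sets. It thus suffices to show that $\mathcal A$ is null.

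Put $\psi=(\operatorname{div}g)\circ y$. At an equilibrium in $O$, the matrix $Dg$ is a quotient of the Jacobian. By continuity, its eigenvalues are those members of (7) that lie on the imaginary axis at $x_*$. Hence $\psi(x(s,r))=\tau(\rho)$, where

$$\tau=0\ \text{ for type I},\qquad \tau(\rho)=\kappa\big(\rho\sin\beta-\sqrt{1-\rho^2}\cos\beta\big)\ \text{ for type II},\tag{8}$$

with a constant $\kappa>0$.

**Step 2): A volume criterion.** It is enough to prove that

$$\inf_{t\ge0}\int_0^t\psi(\varphi_vx)\,dv>-\infty\qquad\text{for each }x\in\mathcal A.\tag{9}$$

Indeed, suppose that (9) holds and $\mathcal A$ has positive measure. By Egorov's theorem, there is a compact $B\subset\mathcal A$ of positive measure on which the infimum is at least some $-m$ and $\varphi_nx$ converges uniformly as $n\to\infty$. Since $y$ is a submersion, $y(B)$ has positive volume. Liouville's formula for $g$ gives

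$$\operatorname{vol}y(\varphi_nB)\ge \exp(-m)\operatorname{vol}y(B).$$

On the other hand, $y(\varphi_nB)$ approaches the image under $y$ of the equilibria in $\overline O$. This image is compact, and it is null in $\mathbb R^{n_0}$ because the equilibria form a three-dimensional manifold. We have a contradiction.

**Step 3): Type I.** Let $\zeta=(e_i)_{i\ne k}$. In the vector-part coordinates, the linear subspace $\zeta=0$ is invariant. Hence $\dot\zeta=A(t)\zeta$, where $A(t)$ converges to a matrix with eigenvalues $-\varepsilon\mu$ and $-(\varepsilon\pm\iota\rho)\mu$. This matrix is Hurwitz, so $\zeta$ decays exponentially.

Put $\delta=q_l-q_k$ and $Z=(\varepsilon_k+\varepsilon_l)^2+\|\delta\|^2$. On $\zeta=0$ we have $\omega_k=-\omega_l=a\delta$, and (2) gives

$$\dot\varepsilon_k+\dot\varepsilon_l=a\|\delta\|^2,\qquad \delta^{\rm T}\dot\delta=-a(\varepsilon_k+\varepsilon_l)\|\delta\|^2.$$

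So $\dot Z=0$ there, and $\dot Z=O(\|\zeta\|)$ in general. Since $Z\to0$, it decays exponentially, and so does $e$. By (8), $\psi=O(\|e\|)$, which proves (9).

**Step 4): Type II.** Now $\rho_\infty=\cos\beta\in(0,1)$. Taylor expansion gives

$$\psi=\tau(\rho_l)+\sum_ib_i(q_l)^{\rm T}e_i+O(\|e\|^2)\tag{10}$$

with $C^2$ functions $b_i$. The last term is integrable.

*The linear term has a convergent integral.* Since $\ker\mathscr L=\mathbb R\mathbf 1$, each $e_i$ is a fixed linear combination of the $\omega_j$. Also,

$$\omega_j=\big(s_j\sqrt{1-\rho_l^2}\,I+q_l^\times\big)^{-1}(\dot q_l+\dot e_j)+O(\|e\|^2).$$

Up to terms covered by Lemma 5 and terms in $L^1$, the linear term therefore equals $b(q_l)^{\rm T}\dot q_l$ for a $C^2$ function $b$. With $\Gamma(\rho,u)=\int_{\rho_\infty}^{\rho}b(vu)^{\rm T}u\,dv$,

$$b(q_l)^{\rm T}\dot q_l=\frac{d}{dt}\Gamma(\rho_l,u)+\big(\rho_lb(q_l)^{\rm T}-\partial_u\Gamma\big)\dot u.$$

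Lemma 5 applies again.

*The negative part of $\tau(\rho_l)$ is integrable.* The function $\tau$ is increasing, locally Lipschitz, and zero at $\rho_\infty$. So we must show that $(\rho_\infty-\rho_l)_+\in L^1$. This follows from three facts.

(a) $\max_i\rho_i(t)\ge\rho_\infty$ for all $t$. Otherwise, choose $t_0$ and $c$ with $\max_i\rho_i(t_0)<c<\rho_\infty$. Since $F_c$ is odd and $\sum_ip_is_i=0$, we have $W_c(t_0)=0=\lim W_c$. Lemma 4, part 2) then makes the solution constant, a contradiction.

(b) $\rho_k\le\max_{i\ne k}\rho_i$. Indeed, $V\le\lim V=0$ gives $\sum_{i\ne k}2p_i\varepsilon_i\le|\varepsilon_k|$. Thus $0<\varepsilon_i\le|\varepsilon_k|$ for some $i\ne k$.

(c) $\rho_i-\rho_l\in L^1$ for $i\ne k$. Let $u_i=q_i/\rho_i$. Then $\dot\rho_i=\varepsilon_iu_i^{\rm T}\omega_i$, $u_i^{\rm T}u_j=1+O(\|e\|^2)$, and $\varepsilon_i=s_i\varepsilon_l+O(\|e\|)$. So $\boldsymbol\rho=(\rho_1,\dots,\rho_N)$ satisfies

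$$\dot{\boldsymbol\rho}=-\varepsilon_l(t)S\mathscr L\boldsymbol\rho+O(\|e\|^2).$$

Since $\varepsilon_l\to\sin\beta>0$, this is, modulo $U$, an exponentially stable linear system with an $L^1$ input. Its solution is in $L^1$.

Together, (a) and (b) give $(\rho_\infty-\rho_l)_+\le\sum_{i\ne k}|\rho_i-\rho_l|$, which is integrable by (c). Thus (10) implies (9). □

## V. Synchronization of all rigid bodies

### A. The majority law

**Lemma 7.** *Let $\mathscr G$ be quasi-strongly connected. For $s\in\{\pm1\}^N$, let $n_-$ be the number of negative entries, and put $\sigma=\sum_ip_is_i$. The number of eigenvalues of $-S\mathscr L$ with positive real part is $n_-$ if $\sigma>0$, and $n_--1$ if $\sigma\le0$. If $\sigma\ne0$, the only eigenvalue on the imaginary axis is a simple zero.*

*Proof.* The matrix is block triangular. Let $S^{\rm r}$ and $S^{\rm nr}$ be the root and non-root blocks of $S$.

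Along $\dot z=-S^{\rm nr}Mz$, the form $z^{\rm T}DS^{\rm nr}z$ has derivative $-z^{\rm T}(DM+M^{\rm T}D)z$. By Lemma 2, this block has no imaginary eigenvalue, and it contributes one eigenvalue with positive real part for each negative non-root sign.

For $\dot z=-S^{\rm r}\mathscr L^{\rm r}z$, put $H(z)=\sum_ip_is_iz_i^2$ and $\ell(z)=\sum_ip_is_iz_i$. By (1),

$$\dot\ell=0,\qquad \dot H=-\sum_{i,j}p_ia_{ij}(z_i-z_j)^2.$$

Thus $\dot H$ vanishes only on $\mathbb R\mathbf 1$. The invariant subspace $\ker\ell$ is the $H$-orthogonal complement of $\mathbf 1$, and $H(\mathbf 1)=\sigma$.

If $\sigma\ne0$, the space splits as $\mathbb R\mathbf 1\oplus\ker\ell$, and Lemma 2 applies on $\ker\ell$. The negative index of $H$ there is the number of negative root signs, reduced by one if $\sigma<0$.

If $\sigma=0$, both $H$ and the flow descend to $\ker\ell/\mathbb R\mathbf 1$, and Lemma 2 applies on this quotient. Passing to it removes one positive and one negative square from $H$. The two eigenvalues that are lost are zero. □

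**Theorem 2.** *Let $\mathscr G$ be quasi-strongly connected, and let $k$ be a body of largest influence.*

1) *If $p_k<1/2$, then $\mathcal P$ is null.*

2) *If $p_k>1/2$, then $\mathcal P$ contains a nonempty open set. From this set, the bodies $i\ne k$ converge to a common rotation, while body $k$ converges to its inverse, which is a different rotation. For almost every point of $\mathcal P$, body $k$ is the only one with a negative limiting scalar part, and $\varepsilon_k(0)<0$.*

3) *If $p_k=1/2$, then no asynchronous equilibrium is Lyapunov stable. If, in addition, $a_{ik}=d_k$ for all roots $i\ne k$, then $\mathcal P$ is null.*

*In particular, a Lyapunov stable asynchronous equilibrium exists if and only if some body has more than half of the influence.*

*Proof.* The roots converge, by Theorem 1 (a single root is stationary). For a solution starting in $\mathcal P$, all vector parts therefore converge, and so do the scalar parts. The limit is an asynchronous equilibrium $x(s,r)$, so $\varepsilon>0$ and $n_-\ge1$.

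Apply Lemma 7 to the block $\eta=0$ of (6). It shows that an asynchronous equilibrium has an eigenvalue with positive real part unless

$$s\text{ has exactly one negative entry }s_m,\text{ and }p_m\ge1/2.\tag{11}$$

By Lemma 1, part 1), almost every point of $\mathcal P$ has a limit satisfying (11).

*1)* In this case (11) is impossible.

*2)* Here (11) forces $m=k$. Together with Lemma 3, this proves the last assertion of 2).

For this $s$ we have $\sigma<0$. At $r=0$, the Jacobian is $-S\mathscr L\otimes I$. By Lemma 7, it has $3N-3$ eigenvalues with negative real part. The same is true for small $r\ne0$. The equilibria near such a point form a three-dimensional manifold. By Lemma 1, part 2), the point is stable, and all nearby solutions converge to equilibria $x(s,r')$ with $0<\|r'\|<1$.

*3)* Only the sign patterns (11) need to be considered. For them, $V=0$ at $x(s,r)$ and at all nearby root equilibria. An arbitrarily small increase of $\varepsilon_m$ makes $V>0$. The roots then converge to an equilibrium with $V>0$, so they leave a fixed neighborhood of their original position. This proves instability.

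Under the additional hypothesis, apply Lemma 6 to the root subsystem and use Fubini's theorem. If a second body also has influence $1/2$, then there are exactly two roots and their weights are equal, so Lemma 6 applies to that body too. □

**Corollary 1.** *Let $\mathscr G$ be quasi-strongly connected.*

1) *For unit or normalized weights, $\mathcal P$ has positive measure if and only if $\mathscr G$ has exactly one root.*

2) *Let $\mathscr G$ be strongly connected. If the weights are unit or normalized, or if $\max_ip_i<1/2$, then almost every solution in $(\mathbb S^3)^N$ converges to a synchronized equilibrium.*

*Proof.* A single root has influence one. Suppose that there are several roots. For both kinds of weights, $a_{ik}\le1\le d_k$ for all roots $i,k$. Hence

$$p_kd_k=\sum_{i\ne k}p_ia_{ik}\le(1-p_k)d_k.$$

So $p_k\le1/2$, with equality only if $a_{ik}=d_k$ for all roots $i\ne k$. Theorem 2 now gives 1). Combining Theorems 1 and 2 gives 2). □

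**Remark 1.** Normalization is a local operation, since each body only divides by the sum of its own weights. On a strongly connected digraph, this removes the pitfall almost surely without any knowledge of the topology. If a majority body is present instead, it is enough for that one body to start with a nonnegative scalar part.

### B. The limit attitude and the sign initialization

For a quasi-strongly connected digraph, let $\alpha\in[0,\pi/2)$ be the largest value of $|\arg\lambda|$ over the nonzero eigenvalues $\lambda$ of $\mathscr L$.

**Theorem 3.** *Let $\mathscr G$ be quasi-strongly connected. Outside a null set of initial states, every solution that synchronizes has a limit with scalar part at least $\sin\alpha$, that is, with rotation angle at most $\pi-2\alpha$. Conversely, every synchronized equilibrium with scalar part greater than $\sin\alpha$ is Lyapunov stable, and all nearby solutions synchronize.*

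*Proof.* A synchronizing solution converges, because its roots do. At a synchronized equilibrium with scalar part $v$, the eigenvalues in (6) are three zeros, $-v\lambda$, and $-(v\pm\iota\rho)\lambda$. If $v>\sin\alpha$, then $3N-3$ of them have negative real parts. If $v<\sin\alpha$, one of them has positive real part. Apply Lemma 1. □

The initialization of [1] makes all scalar parts nonnegative, so Lemma 3 rules out the pitfall altogether. The additive protocol then has the following counterpart of [1, Theorem 2].

**Theorem 4.** *For a digraph $\mathscr G$, the following are equivalent.*

1) *For all positive edge weights, every solution with all $\varepsilon_i(0)\ge0$ synchronizes.*

2) *For all positive edge weights, almost every such solution synchronizes.*

3) *$\mathscr G$ is quasi-strongly connected, and every simple directed cycle of length at least three consists of roots.*

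*Proof.* Clearly 1) implies 2).

*3) implies 1).* By Theorem 1 and Lemma 3, the roots converge to a common quaternion, with vector part $r$, say. We treat the other strongly connected components $C$ in topological order, assuming that $q_j\to r$ for all upstream bodies $j$.

In $C$, every edge lies on a cycle, and all simple cycles have length two. So $C$ is a single node or a tree with edges in both directions. There are therefore $m_i>0$ with $m_ia_{ij}=m_ja_{ji}$ on $C$. Let $M_C$ be the principal block of $\mathscr L$ on $C$. The matrix $K=\operatorname{diag}(m_i)M_C$ is symmetric. It is positive definite because $C$ receives an edge from outside.

Consider the limiting system in which all upstream vector parts equal $r$. With $z=(q_i-r)_{i\in C}$ and $E=\frac12z^{\rm T}(K\otimes I)z$, it satisfies

$$\dot E=-\sum_{i\in C}m_i\varepsilon_i\|\omega_i\|^2.$$

The omega-limit set $\Omega$ of the actual solution on $C$ is compact and consists of complete orbits of the limiting system [16]. By Lemma 3, all $\varepsilon_i\ge0$ on $\Omega$.

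Take a point maximizing $E$ on $\Omega$. Along its backward orbit $E$ is constant, so $\varepsilon_i\omega_i=0$. If $\omega_i\ne0$ on a time interval, then $\varepsilon_i=0$ there, and

$$0=\dot\varepsilon_i=\sum_ja_{ij}(1-q_i^{\rm T}q_j).$$

This forces $q_j=q_i$ for all neighbors $j$, and so $\omega_i=0$, a contradiction. Thus all $\omega_i$ vanish, which gives $z=0$. Hence $E=0$ on $\Omega$ and $q_i\to r$ on $C$. The scalar parts, being nonnegative, synchronize as well.

*2) implies 3).* If $\mathscr G$ has no root, then at least two strongly connected components receive no outside information. By Theorem 3 (trivially for single nodes), they converge to different attitudes from an open set of states near the identity.

Now suppose that $\mathscr G$ has a root and a cycle of length $m\ge3$ containing a non-root. Then all nodes of this cycle are non-roots. Give its edges weight one, and give all other edges into non-roots small weights. Then $M$ has a nonreal eigenvalue near $1-\exp(2\pi\iota/m)$, so $\alpha>0$.

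On the roots, give distinct weights to the edges of a directed spanning tree, and small weights to the other edges. Then $\mathscr L^{\rm r}$ is close to a triangular matrix with distinct diagonal entries, so its spectrum is real. By Theorem 3 for the root subsystem (trivially for a single root), an open set of root states with positive scalar parts converges to limits with scalar part in $(0,\sin\alpha)$. By Theorem 3 for $\mathscr G$, almost no initial state with such a root component synchronizes. □

## VI. Examples

The following conclusions are exact consequences of the theorems.

*Case 1: The strongly connected example of [1].* This is a directed five-cycle with $(d_1,\dots,d_5)=(1,\,0.5,\,0.8,\,0.6,\,0.3)$. On a directed cycle, $p_i$ is proportional to $1/d_i$. The largest influence is thus $p_5=40/111$, and the additive protocol synchronizes almost globally. If the weight $d_5=a_{54}$ is lowered below $12/71$, body 5 gains a majority, and the pitfall has positive probability.

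*Case 2: The quasi-strongly connected example of [1].* The roots $2,3,4$ form the only cycle, and the largest influence is $p_2=24/59$. The pitfall set is null. By Theorem 4, the additive protocol synchronizes from every initial state permitted in [1].

*Case 3: A directed $N$-cycle with unit weights.* Here $\alpha=\pi/2-\pi/N$. By Corollary 1 and Theorem 3, almost every solution synchronizes, and its limit lies within the angle $2\pi/N$ of the inertial frame. On long cycles, the additive protocol therefore has a strong bias toward that frame, although no body is given a reference attitude.

## VII. Conclusions

For the kinematic additive protocol on a fixed quasi-strongly connected digraph, a stable asynchronous equilibrium exists exactly when one body has a majority of the influence. Below this threshold the pitfall has probability zero, and above it the probability is positive. With unit or normalized weights, the protocol synchronizes almost globally over every strongly connected digraph. Its limitations are a bias toward the inertial frame and a possible loss of convergence on directed cycles of non-roots. It remains open whether the pitfall set is null for all weights with $\max_ip_i=1/2$.
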